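# The Role of Scale Invariance in Linear Mode Connectivity: Weight Averaging Is Ensembling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove that wide ReLU networks have a normal form in which weight averaging is ensembling. The normal form permutes and rescales a bounded number of hidden units. It is chosen for each network separately and uses no labels. It covers, with high probability, every network of bounded norm after an arbitrarily small Gaussian perturbation, whatever its task or training algorithm. Any weighted average of any number of normalized networks computes an ensemble of them, up to a temperature and a small error. With an even number of hidden layers, the ensemble has the same weights as the average. With one hidden layer this is impossible. It follows that the covered solutions of a classification task, with a fixed positive margin, lie in one convex set of zero training error modulo invariances.

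## 1 Introduction

Independently trained neural networks are usually joined by curves of low loss (Garipov et al., 2018; Draxler et al., 2018). The straight segment between them, however, tends to cross a barrier. When it does not, the networks are called linearly mode connected (Frankle et al., 2020).

Entezari et al. (2022) proposed that invariances account for these barriers. They conjectured that most SGD solutions can be permuted, once each, so that all pairs become linearly connected. Sharma et al. (2024) call this *strong* linear connectivity and point out that most evidence concerns a weaker claim, in which the permutation depends on the pair. Entezari et al. also considered the rescaling of ReLU units, but set it aside because SGD favors balanced weights.

A main motivation for the conjecture was to replace ensembles by weight averages. The theorem of Entezari et al. has this form. It says that, after a permutation, interpolating the weights of two random one-hidden-layer networks approximately interpolates their outputs. The strongest version of this statement would hold for deep networks, after training, and for any number of networks at once.

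We prove such a version. It uses rescalings as well as permutations, and it allows the logits of the average to be divided by one scalar, which changes no prediction.

**Contributions.** Our results are the following:

- We construct, at every depth, a normal form in which all weight averages are ensembles on the whole input distribution. The required width does not depend on the number of networks (Theorem 3.1).
- We show that the ensemble keeps the weights of the average when the number of hidden layers is even. At every depth, the midpoint of two networks is their equal-weight ensemble.
- We deduce the strong conjecture, with rescalings allowed, for entire convex hulls (Corollary 3.2).
- For one hidden layer and pairs of networks, we remove the perturbation and obtain the rate $h^{-1/3}$ in the width $h$, in every input dimension (Theorem 3.3). We also show that one hidden layer cannot keep all interpolation weights (Proposition 3.4).

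**Further related work.** The closest theorems are those of Ferbach et al. (2024). Using permutations alone, they interpolate the outputs of two shallow networks trained in the same mean-field limit, and of two deep networks with independent neuron weights. Zhan et al. (2025) bound the barrier in a shallow teacher–student model. These results, like the algorithms of Singh and Jaggi (2020) and Ainsworth et al. (2023), match similar neurons. We do not assume that the networks have similar distributions of neurons.

Wortsman et al. (2022) relate weight averages to ensembles for models fine-tuned from one checkpoint. Ito et al. (2025) observe such a relation for wide independent models after temperature calibration. Pittorino et al. (2022) remove both invariances in experiments.

Our proof borrows three ideas. Dinh et al. (2017) used extreme rescalings to change the geometry around a minimum, and Zhao et al. (2025) showed that they can make a regression barrier unbounded. We use that blow-up to remove barriers. Finding a prescribed subnetwork among random weights is the idea behind strong lottery tickets (Malach et al., 2020). Perturbing a worst-case instance is smoothed analysis (Spielman and Teng, 2004).

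## 2 Loss Barriers

We first fix the model and then explain why ensembling controls barriers.

### 2.1 Definitions

Inputs follow an arbitrary distribution $\mu$ on $\mathcal X=\{x\in\mathbb R^d:\|x\|\le1,\ x_d=1/\sqrt2\}$. The last coordinate supplies a bias. For example, $\mu$ may be an equal mixture of a training set and its population. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. For matrices, $\|\cdot\|$ is the operator norm.

A network $\theta=(W^1,\dots,W^L)$ has $L-1$ hidden layers of width $h$ and $K$ outputs:
$$\phi^0=x,\qquad z^\ell=W^\ell\phi^{\ell-1},\qquad \phi^\ell=\sigma(z^\ell),\qquad f_\theta=\Gamma z^L .$$
Here $\sigma$ is the ReLU and $\Gamma>0$ is a fixed multiplier. With initial entries of order $h^{-1/2}$, the choice $\Gamma=1$ is the feature-learning scale (Yang and Hu, 2021) and $\Gamma=\sqrt h$ is the kernel scale.

Following Entezari et al., the barrier of a loss $\mathcal L$ is
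$$B(\theta_1,\theta_2)=\sup_{\alpha\in[0,1]}\big[\mathcal L(\alpha\theta_1+(1-\alpha)\theta_2)-\alpha\mathcal L(\theta_1)-(1-\alpha)\mathcal L(\theta_2)\big].$$

Let $\beta$ be a probability vector. We call $\bar\theta$ an **$\epsilon$-ensemble** of $\theta_1,\dots,\theta_M$ **with weights $\beta$** if, for some temperature $T\ge1$,
$$\Big\|\frac1T f_{\bar\theta}-\sum_{k=1}^M\beta_kf_{\theta_k}\Big\|_\mu\le\epsilon. \tag{1}$$

### 2.2 From ensembles to barriers

**Lemma 2.1.** *Suppose that (1) holds.*

1. *For any distribution of labels, and any loss that is convex and 1-Lipschitz in the logits, the expected loss of $f_{\bar\theta}/T$ is at most $\sum_k\beta_k\mathcal L(\theta_k)+\epsilon$.*
2. *Let $\mu$ give mass at least $1/(2n)$ to each of $n$ training points. Suppose every $\theta_k$ classifies them with logit margin greater than $2\epsilon\sqrt n$. Then $\bar\theta$ has zero training error. Its training cross-entropy, without calibration, is at most $\sum_k\beta_k\mathcal L(\theta_k)+2\epsilon\sqrt n$.*

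*Proof.* Part 1 follows from Jensen's inequality. In part 2, the error in (1) is at most $\epsilon\sqrt{2n}$ at each training point. Margins and cross-entropy are $\sqrt2$-Lipschitz in the logits, so both claims hold for $f_{\bar\theta}/T$. Multiplying positive margins by $T\ge1$ can only lower the cross-entropy. ∎

## 3 Role of Invariance in Weight Averaging

### 3.1 Invariances of ReLU networks

Two operations preserve $f_\theta$. One permutes the units of a hidden layer. The other multiplies the incoming weights of a hidden unit by $c>0$ and divides its outgoing weights by $c$. Both act linearly on $\theta$.

A **normal form** on a set $\mathcal S$ of networks assigns to each $\theta\in\mathcal S$ a network $Q(\theta)$ obtained from $\theta$ by these operations. In particular, $Q(\theta)$ cannot depend on the networks with which it will be averaged.

### 3.2 Main theorem

Let $\Xi$ be a network with independent $N(0,1/h)$ entries. Let $\mathcal F$ be a compact subset of $L^2(\mu;\mathbb R^K)$.

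**Theorem 3.1.** *Fix $L\ge2$, $\mu$, $\mathcal F$ and $R,\nu,\epsilon>0$. There are $h_0,c>0$ and $\omega\in(0,1]$ such that, for all $h\ge h_0$ and $\Gamma>0$, some set $\mathcal S$ and normal form $Q$ on $\mathcal S$ have the following properties.*

**(a)** *Let $\theta^0$ be any network whose matrices have operator norm at most $R$. With probability at least $1-e^{-ch}$ over $\Xi$, the set $\mathcal S$ contains every $\theta$ within Euclidean distance $\omega$ of $\theta^0+\nu\Xi$ for which $f_\theta\in\mathcal F$.*

**(b)** *For every $M$, all $\theta_1,\dots,\theta_M\in\mathcal S$ and every probability vector $\alpha$, the average $\sum_k\alpha_kQ(\theta_k)$ is an $\epsilon$-ensemble of $\theta_1,\dots,\theta_M$ with some weights $\beta$.*

**(c)** *If $L$ is odd, one can always take $\beta=\alpha$. For every $L$, one can take $\beta=\alpha$ if $\alpha$ is uniform and either $M=2$ or the functions $f_{\theta_k}$ are pairwise more than $\epsilon$ apart.*

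*The number of units that $Q$ rescales does not depend on $h$.*

The proof is in Appendix A. Randomness enters only in (a). Parts (b) and (c) hold even for members of $\mathcal S$ chosen by an adversary. Two cases show the reach of (a).

**Arbitrary training with a little noise.** Take $\Gamma=1$. Let $\mathcal F$ consist of the $(R+3\nu+1)^L$-Lipschitz functions on the unit ball that vanish at zero. The condition $f_\theta\in\mathcal F$ then holds automatically, outside an exponentially unlikely event. The network $\theta^0$ may come from any algorithm and any task, with any amount of feature learning. The perturbation changes its outputs by $O(\nu)$. For Langevin training, the perturbation is just the noise of the last step.

**Noise-free SGD at the kernel scale.** Take $\Gamma=\sqrt h$, $\theta^0=0$ and $\nu=\sqrt2$, so that $\nu\Xi$ is the initialization. Cross-entropy gradients have norm $O(\sqrt h)$, so $o(\sqrt h)$ steps of size $O(1/h)$ stay within distance $\omega$. This is the regime in which SGD provably fits the data (Allen-Zhu et al., 2019). If $\mu$ is supported on finite training and test sets, $\mathcal F$ can be any closed bounded set of logits.

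**Corollary 3.2 (one convex basin).** *Take a training set as in Lemma 2.1, with any labels. Let $\mathcal S_0$ be the members of $\mathcal S$ that classify it with margin greater than $2\epsilon\sqrt n$. Every network in the convex hull of $Q(\mathcal S_0)$ has zero training error. For odd $L$, the training cross-entropy barrier between any two members of $Q(\mathcal S_0)$ is at most $2\epsilon\sqrt n$.*

This is immediate from Lemma 2.1. One map $Q$ works for all labelings at once. Part 1 of the lemma gives the corresponding bound for the calibrated test loss.

### 3.3 A rate for one hidden layer

Write $f_\theta(x)=\sum_ua_u\sigma(\langle w_u,x\rangle)$ and fix $p\in(0,1)$. Let $\mathcal S_{R,p}$ consist of the networks in which all $a_u$ are nonzero, the number of positive $a_u$ is within $h^{2/3}$ of $ph$, and $\sum_ua_u^2\|w_u\|^2\le R^2/h$.

**Theorem 3.3.** *For $h\ge h_0(p)$ there is a normal form $Q$ on $\mathcal S_{R,p}$, independent of any data, with the following property. For all $\theta,\theta'\in\mathcal S_{R,p}$ and $\alpha\in[0,1]$ there are $T\ge1$ and $\beta\in[0,1]$ such that*
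$$\sup_{\|x\|\le1}\Big|\frac1Tf_{(1-\alpha)Q(\theta)+\alpha Q(\theta')}(x)-(1-\beta)f_\theta(x)-\beta f_{\theta'}(x)\Big|\le C_p\,R\,h^{-1/3}.$$
*For $\alpha=1/2$ one can take $\beta=1/2$.*

The proof is in Appendix B. The dimension enters only through $R$. Neuron matching needs neither rescaling nor temperature, but gives the exponents $1/(2d+4)$ (Entezari et al., 2022) and $1/d$ (Ferbach et al., 2024) in the respective settings.

### 3.4 What cannot be dropped

Let $\Gamma=1$ and let $\mu$ be uniform on $x^\pm=(\pm1,1)/\sqrt2$.

Permutations alone cannot give Theorem 3.1. Consider two networks with inner entries $1/h$ and output weights $1/\sqrt h$. Let all first-layer rows equal $e_1/\sqrt h$ in one and $-e_1/\sqrt h$ in the other. Both are fixed by every permutation. After the perturbation and any permutations, their midpoint has outputs $O(\nu)$. Yet for small $\nu$, all their ensembles have norm bounded away from zero.

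Some condition on the depth is also needed in (c).

**Proposition 3.4.** *Let $L=K=2$. There is an absolute $\epsilon_0>0$, and at every width there are two networks with matrices of operator norm at most $2$, such that the following holds. Let $\theta,\theta'$ be within Euclidean distance $\epsilon_0$ of these two networks. No permutations and rescalings make both averages with weights $(\frac13,\frac23)$ and $(\frac23,\frac13)$ into $\epsilon_0$-ensembles with those same weights.*

The proof is in Appendix C.

## 4 The Construction

In this section we describe the mechanism behind Theorem 3.1.

A perturbed wide network contains a small subnetwork, which we call a *relay*. Its first layer computes a fixed list of features. Its inner layers pass them on. Its output weights express the function of the whole network in these features. The relay has almost no effect on the network that contains it.

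Rescaling makes the relay matter in averages. Suppose a unit is scaled by a large $\lambda$ in one network and not in another. In their interpolation, its effect is multiplied by
$$(1-\alpha+\alpha\lambda)(1-\alpha+\alpha/\lambda).$$
This equals $1$ at the endpoints and is large between them. In a deep average, the largest contributions therefore come from paths that take consecutive weights from different networks. We make the scale factors grow with depth. Then a path that has switched networks once must keep switching to remain dominant, and so must stay in the relay.

Parity enters through these alternating paths. For two networks and $L=3$, they contribute in proportion to
$$\alpha_1\alpha_2\alpha_1\,f_{\theta_1}+\alpha_2\alpha_1\alpha_2\,f_{\theta_2}=\alpha_1\alpha_2\,(\alpha_1f_{\theta_1}+\alpha_2f_{\theta_2}).$$
For many networks, we sort their functions into finitely many types and use this identity for every split of the types into two sets. A second, smaller family of scale factors handles networks that have the same type but different weights.

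## 5 Discussions and Conclusion

We showed that, modulo both invariances, the map from weights to predictions of a wide generic ReLU network turns averages into ensembles. This gives a single basin in a strong sense. It also limits what such a basin means, since the theorem applies equally to networks with unrelated features. The absence of a barrier modulo invariances does not show that two solutions are alike.

The conjecture for permutations alone is neither proved nor refuted here. Theorem 3.1 is an existence result. Its proof loses at least one exponential in the width per layer, and our scale factors are far beyond floating-point range. For deep networks far from initialization we need the perturbation. We do not know whether it can be removed, or whether $\beta=\alpha$ can always be achieved for even $L\ge4$.

# Appendix

## A Proof of Theorem 3.1

### A.1 Relays and the normal form

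Assume $\epsilon\le1$ and put $\delta=\epsilon/8$. The functions $\sigma(\langle u,x\rangle)$ span a dense subspace of $C(\mathcal X)$ (Leshno et al., 1993), and hence of $L^2(\mu)$. Since $\mathcal F$ is compact, there are matrices $U\in\mathbb R^{m\times d}$ and $V_1,\dots,V_J\in\mathbb R^{K\times m}$ such that every member of $\mathcal F$ is within $\delta$ of one of
$$g_t=V_t\psi,\qquad\text{where }\psi(x)=\sigma(Ux).$$
We call $t\in[J]$ a *type*. Set
$$\varrho=\frac{\delta}{6+6\max_t\|g_t\|_\mu},\qquad \kappa=\frac{\varrho}{(2^{J+1}J)^{L}}.$$

A *slot* is a subset of $[J]$ or one of two extra symbols $+$ and $-$. Put $c(s',s)=1$ if $s,s'$ are complementary subsets, and $c(s',s)=\kappa$ otherwise.

An **$\eta$-relay of type $t$** is a choice, in each hidden layer, of disjoint ordered groups of $m$ units, one for each slot. Writing brackets for restriction to these groups, we require for all slots $s,s'$ and all $2\le\ell\le L-1$:

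- $\|\sqrt h\,W^1[s]-U\|_F\le\eta$;
- $\|\sqrt h\,W^\ell[s',s]-c(s',s)I\|_F\le\eta$ and $\|\sqrt h\,z^\ell[s]-\psi\|_\mu\le\eta$;
- $\|\sqrt h\,W^L[s]-V_t\|_F\le\eta$.

Here $z^\ell$ is the preactivation in the whole network. The tolerance $\eta\in(0,1]$ is fixed in A.4, independently of $h$.

Let $R'=R+3\nu+1$. Let $\mathcal S$ consist of the networks with all $\|W^\ell\|\le R'$ that, for some $t$, satisfy $\|f_\theta-g_t\|_\mu\le\delta$ and have an $\eta$-relay of type $t$. This set is compact.

Each point of $\mathcal S$ is the center of an open ball on which the same units form a $2\eta$-relay of type $t$, $\|f_\theta-g_t\|_\mu\le2\delta$, and all $\|W^\ell\|\le2R'$. Cover $\mathcal S$ by $N$ such balls, called *cells*. Let $t(i)$ be the type of cell $i\in[N]$. Define
$$\pi_S(i)=N\cdot\mathbf 1\{t(i)\in S\}\quad(S\subseteq[J]),\qquad \pi_\pm(i)=\pm i.$$

Assign each $\theta\in\mathcal S$ to the first cell $i$ that contains it. To obtain $Q(\theta)$, permute that cell's relay into fixed positions. Then rescale slot $s$ of hidden layer $\ell$ by $\lambda^{\ell\pi_s(i)}$. The number $\lambda>1$ is chosen last.

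### A.2 Proof of (a)

We show that every network near $\theta^0+\nu\Xi$ has an $\eta$-relay of every type. In this subsection constants may depend on $\eta$, but not on $h$ or $\theta^0$. Write $W_0^\ell$ for the matrices of $\theta^0$. All matrices of $\Xi$ have norm at most $3$, except with exponentially small probability.

**Candidates.** Let $k=(2^J+2)m$. Cut each hidden layer into $\lfloor h/k\rfloor$ ordered blocks of $k$ units. The $j$-th blocks of all layers form the $j$-th *candidate*. For independent uniformly random orderings of the layers,
$$\mathbb E\sum_j\|W_0^\ell[j,j]\|_F^2\le\frac kh\|W_0^\ell\|_F^2\le kR^2\qquad(2\le\ell\le L-1).$$
Fix orderings, depending only on $\theta^0$, for which the sum over these layers is at most $LkR^2$.

Put $\eta_\ell=2^{\ell-L}\eta/\sqrt m$. A candidate *survives* hidden layer $\ell$ if it survived the earlier layers and each of its units in layer $\ell$ meets its own row of the relay conditions with tolerance $\eta_\ell$. Such a unit has an activation that, multiplied by $\sqrt h$, is within $\eta_\ell$ of its coordinate $\psi_a$ of $\psi$. We claim that at least $p_\ell h$ candidates survive layer $\ell$, for a constant $p_\ell>0$, except with exponentially small probability.

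**First layer.** The rows of $\sqrt h\,W^1$ are independent Gaussians with covariance $\nu^2I_d$. The squared norms of their means sum to at most $hdR^2$. So in at least half of the candidates all means are bounded by a constant. These candidates survive independently with probability bounded below. Chernoff's inequality proves the claim.

**Later hidden layers.** Condition on the layers before $\ell$ and write $p=p_{\ell-1}$. The map $\phi=\phi^{\ell-1}$ vanishes at zero and is $A$-Lipschitz, where $A=(R')^L$. Define $\Phi:\mathbb R^h\to L^2(\mu)$ by $\Phi w=\langle w,\phi(\cdot)\rangle$. Then $\|\Phi\|\le A$.

For $a\in[m]$, let $P_a$ contain one unit of layer $\ell-1$ representing $\psi_a$ from each survivor. The vector $y_a=\sqrt h\,\mathbf 1_{P_a}/|P_a|$ satisfies
$$\|y_a\|^2\le1/p,\qquad\|\Phi y_a-\psi_a\|_\mu\le\eta_\ell/2.$$

Choose $\gamma>0$ with $\gamma(R\sqrt{6/p}+2\nu)\le\eta_\ell/8$. Let $\Pi$ project onto the span of the $y_a$ and of the vectors $\phi(x)$, with $x$ in a $(\gamma/A)$-net of the unit ball. Its rank is bounded by a constant $D$. The Hilbert–Schmidt norm of $\Phi(I-\Pi)$ is at most $\gamma$, because its square is $\int\|(I-\Pi)\phi(x)\|^2d\mu$.

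Let $\bar w_u$ be row $u$ of $\sqrt h\,W_0^\ell$. Let $I_u$ be the block of layer $\ell-1$ in the candidate containing $u$. Then
$$\sum_u\|\Pi\bar w_u\|^2\le hR^2D,\qquad\sum_u\|\Phi(I-\Pi)\bar w_u\|_\mu^2\le hR^2\gamma^2,\qquad\sum_u\|\bar w_u[I_u]\|^2\le hLkR^2 .$$
In each sum, at most $ph/6$ terms exceed $6/(ph)$ times the right side. Thus at least $ph/2$ survivors contain no such unit.

Fix a unit $u$ in one of these survivors, with target $\psi_a$. Its scaled row is $w=\bar w_u+\nu\xi$, where $\xi$ is standard Gaussian. Consider the independent events
$$\|\Pi w-y_a\|\le\frac{\eta_\ell}{8A},\qquad\|\Phi(I-\Pi)\xi\|_\mu\le2\gamma.$$
The first has probability bounded below, since the dimension, mean and target are bounded. The second has probability at least $3/4$. Together they give $\|\Phi w-\psi_a\|_\mu\le3\eta_\ell/4$.

Split $w=w'+w''$ into its coordinates in $I_u$ and the rest. The activations in $I_u$ have norm $O(h^{-1/2})$, so $\|\Phi w'\|_\mu=O(\|w'\|/\sqrt h)$. Also $\Pr(\|w'\|>h^{1/4})\to0$. For large $h$, the event $\|\Phi w''-\psi_a\|_\mu\le7\eta_\ell/8$ therefore has probability bounded below. Independently, $w'$ is within $\eta_\ell$ of its prescribed value with probability bounded below. For large $h$ these two events imply both conditions on $u$. The rows are independent, so Chernoff's inequality proves the claim.

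**Output layer and stability.** Apply the first-layer argument to the columns of $\sqrt h\,W^L$ in the surviving candidates, with tolerance $\eta_{L-1}$. For every type, we obtain $p_Lh$ disjoint $(\eta/2)$-relays.

Now move the network by at most $\omega\le1$. The squared changes of all entries of the $\sqrt h\,W^\ell$ sum to at most $h\omega^2$. By the norm bounds, the squared $L^2(\mu)$ changes of all coordinates of the $\sqrt h\,z^\ell$ sum to $O(h\omega^2)$. For each type, some relay thus suffers a total squared change of $O(\omega^2/p_L)$. For a small constant $\omega$ this is at most $\eta^2/4$, and an $\eta$-relay remains. If $f_\theta\in\mathcal F$, choosing a type within $\delta$ of $f_\theta$ gives $\theta\in\mathcal S$.

### A.3 Expanding an average over paths

From now on, $C$ denotes constants independent of $h$ and $\eta$. The letter $H$ denotes constants that may also depend on $h,\eta,\Gamma$ and the cells. Neither depends on $\lambda$, on the networks being averaged, or on their number or weights.

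Cells are convex, and $Q$ acts on the networks assigned to one cell by one linear map. We may therefore merge them. This leaves one network from each cell $i$, with weight $q_i\ge0$. Let $W_i^\ell$ be its matrices after permutation and before rescaling.

Let $a_t$ be the total weight of type $t$. Choose a heaviest type and a heaviest cell $*$ within it. Then $q_*\ge1/(JN)$. Undo the rescaling of cell $*$ on the average, which does not change its function $\bar f$.

Call the units of a hidden layer outside the relay the group $\circ$, and set $\pi_\circ=0$. The input and the output each form one further group. Put $D_\ell(i,s)=\lambda^{\ell(\pi_s(i)-\pi_s(*))}$ in hidden layers, and $D_0=D_L=1$. The average has blocks
$$\bar W^\ell[s',s]=\sum_ie_\ell(i,s',s)\,W_i^\ell[s',s],\qquad e_\ell(i,s',s)=q_i\frac{D_\ell(i,s')}{D_{\ell-1}(i,s)}.$$

Let $z^\ell,\phi^\ell,f_*$ refer to network $*$, and let bars refer to the average. Define the deviations $u^\ell=\bar z^\ell-q_*^\ell z^\ell$ and $v^\ell=\bar\phi^\ell-q_*^\ell\phi^\ell$, with $v^0=0$. Since $e_\ell(*,s',s)=q_*$,
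$$u^\ell[s']=\sum_{i,s}e_\ell(i,s',s)\,W_i^\ell[s',s]\Big(v^{\ell-1}[s]+\mathbf 1\{i\ne*\}\,q_*^{\ell-1}\phi^{\ell-1}[s]\Big). \tag{2}$$

A **path** of length $\ell$ consists of cells $i_1,\dots,i_\ell$, not all equal to $*$, and groups $s_{r-1},\dots,s_\ell$ in the corresponding layers. Here $r$ is the first position with $i_r\ne*$. Its **weight** is
$$w=q_*^{r-1}\prod_{j=r}^\ell e_j(i_j,s_j,s_{j-1}).$$
A path is *good* if none of its groups is $\circ$, and *bad* otherwise. The **mass** of a good path is
$$w\,h^{-1/2}\prod_{j=\max(r,2)}^{\ell}\big(h^{-1/2}c_j\big),$$
where $c_j=c(s_j,s_{j-1})$ for $j<L$, and $c_L=\Gamma$. Masses lie between $w/H$ and $Hw$.

Among paths of length $\ell$ ending in $s$, let $G^\ell(s)$ be the total mass of the good ones and $B^\ell(s)$ the total weight of the bad ones.

**Lemma A.1.** *In every hidden layer, $\|v^\ell[\circ]\|_\mu\le HB^\ell(\circ)$, and for every slot $s$,*
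$$\|v^\ell[s]-G^\ell(s)\psi\|_\mu\le C\eta\,G^\ell(s)+HB^\ell(s).$$

*Proof.* Put $\zeta^1(x)=Ux$ and $\zeta^\ell=\psi$ for $\ell\ge2$. Then $\sigma(\zeta^\ell)=\psi$, and $\|\sqrt h\,z^\ell[s]-\zeta^\ell\|_\mu\le2\eta$ for every slot.

We use induction and (2). The terms containing $v^{\ell-1}$ extend existing paths. The terms containing $\phi^{\ell-1}$ start the paths with $r=\ell$.

If $s$ or $s'$ is $\circ$, the resulting paths are bad, and the term has norm at most $H$ times their total weight. Otherwise the block of $\sqrt h\,W_i^\ell$ is within $2\eta$ of $U$ when $\ell=1$, and of $c(s',s)I$ when $\ell\ge2$. In the latter case $\sqrt h\,\phi^{\ell-1}[s]$ is within $2\eta$ of $\psi$. Using $c(s',s)\ge\kappa$ and summing, we get for every slot $s'$
$$\|u^\ell[s']-G^\ell(s')\zeta^\ell\|_\mu\le C\eta\,G^\ell(s')+HB^\ell(s').$$
For the group $\circ$, it remains to note that $|v^\ell|\le|u^\ell|$ coordinatewise.

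For $a,G\ge0$, homogeneity gives $\sigma(ay+Gy)-\sigma(ay)=G\sigma(y)$. Since $\sigma$ is 1-Lipschitz,
$$\|\sigma(ay+u)-\sigma(ay)-G\sigma(\zeta)\|_\mu\le\|u-G\zeta\|_\mu+2G\|y-\zeta\|_\mu .$$
Apply this with $y=\sqrt h\,z^\ell[s']$, $a=q_*^\ell/\sqrt h$, $u=u^\ell[s']$ and $G=G^\ell(s')$. ∎

All remaining paths have length $L$. Let $T$ be $q_*^L$ plus the total mass of the good paths. Let $b_t$ be the fraction of $T$ due to paths with $t(i_L)=t$, counting $q_*^L$ toward type $t(*)$. Note that $b_t=0$ whenever $a_t=0$.

We have $\bar f=q_*^Lf_*+\Gamma u^L$. Use (2) once more, with Lemma A.1 and the output condition of the relay. Since $\|f_*-g_{t(*)}\|_\mu\le2\delta$,
$$\Big\|\frac{\bar f}{T}-\sum_tb_tg_t\Big\|_\mu\le2\delta+C\eta+\frac HT\sum_{\text{bad paths}}w. \tag{3}$$

### A.4 Proof of (b)

Regrouping the scale factors gives
$$w=\prod_{\ell=1}^Lq_{i_\ell}\prod_{\ell=\max(r-1,1)}^{L-1}\lambda^{\ell\,(\pi_{s_\ell}(i_\ell)-\pi_{s_\ell}(i_{\ell+1}))}.$$
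Let $\rho(i,j)$ be the maximum of $\pi_s(i)-\pi_s(j)$ over slots $s$. It equals $N$ if $t(i)\ne t(j)$, and $|i-j|\le N-1$ otherwise. For any sequence of cells $\mathbf i\in[N]^L$, define
$$\hat w(\mathbf i)=\lambda^{\sum_{\ell<L}\ell\,\rho(i_\ell,i_{\ell+1})}\prod_\ell q_{i_\ell},\qquad w_{\max}=\max_{\mathbf i}\hat w(\mathbf i).$$
Every path has $w\le\hat w(\mathbf i)$. For each sequence other than $(*,\dots,*)$, some good path attains equality. That constant sequence has value $q_*^L$. Hence $T\ge w_{\max}/H$.

Call a path *negligible* if $w\le Hw_{\max}/\lambda$. There are at most $H$ paths, so the negligible ones have total weight and total mass at most $HT/\lambda$.

**Lemma A.2.** *Every bad path is negligible.*

*Proof.* Let $s_\ell=\circ$. If $i_\ell\ne i_{\ell+1}$, then $\rho(i_\ell,i_{\ell+1})\ge1$ while $\pi_\circ=0$. Thus $w\le\hat w(\mathbf i)/\lambda$.

If $i_\ell=i_{\ell+1}$, then $\ell\ne r-1$, so $\ell\ge r$. Delete the repetition and put $*$ in front:
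$$\mathbf i'=(*,i_1,\dots,i_\ell,i_{\ell+2},\dots,i_L).$$
The earlier consecutive pairs move one position to the right, and the later pairs keep their positions. The exponent of $\lambda$ therefore increases by
$$\rho(*,i_1)+\sum_{j<\ell}\rho(i_j,i_{j+1}).$$
This is at least $1$, because $i_r\ne*$ and $r\le\ell$. Hence $\hat w(\mathbf i')\ge q_*\lambda\,\hat w(\mathbf i)$, and $w\le JNw_{\max}/\lambda$. ∎

Fix $\eta$ so that $C\eta\le\delta$ in (3). For large $\lambda$, the right side of (3) is at most $4\delta$.

Give an original network $\theta_k$ of type $t$ the weight $\beta_k=\alpha_kb_t/a_t$, or zero if $a_t=0$. These weights sum to one. Each $f_{\theta_k}$ is within $2\delta$ of its $g_t$, so the error in (1) is at most $6\delta$.

It remains to check that $T\ge1$. Take the paths with cells $(*,\dots,*,j)$, $j\ne*$, through a best slot. Their total mass is at least $\lambda(1-q_*)/H$. For large $\lambda$ this is at least $L(1-q_*)\ge1-q_*^L$. This proves (b).

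### A.5 Proof of (c)

It suffices to show that $\|b-a\|_1\le6\varrho$. Replacing $b$ by $a$ in (3) then costs at most $\delta$, and (1) holds with $\beta=\alpha$ and error $7\delta$.

Put $\Delta=1-a_{t(*)}$ and $Z=\lambda^{NL(L-1)/2}$. Call a path *full* if, for every $1\le\ell\le L-1$, the group $s_\ell$ is defined and is a subset of $[J]$ that contains $t(i_\ell)$ but not $t(i_{\ell+1})$. A full path has $r\le2$ and mass
$$\Gamma h^{-L/2}Z\ \prod_{\ell=1}^Lq_{i_\ell}\prod_{\ell=2}^{L-1}c(s_\ell,s_{\ell-1}). \tag{4}$$

**Step 1: paths that are not full.** Suppose that $\Delta\ge\varrho$. Some cell outside type $t(*)$ has weight at least $\varrho/N$. Alternating it with $*$ gives $w_{\max}\ge Z/H$. Paths that are not full have weight at most $Z/\lambda$, and so are negligible. The term $q_*^L\le Z/\lambda$ is negligible in the same sense.

Suppose instead that $\Delta<\varrho$. We show that a path that is not full and ends outside type $t(*)$ is negligible. If its consecutive types always differ, some group is not a best slot, so $w\le\hat w(\mathbf i)/\lambda$.

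Otherwise take the last $\ell$ with $t(i_\ell)=t(i_{\ell+1})$. Form $\mathbf i'$ by deleting $i_{\ell+1}$ and appending $*$. In $\mathbf i'$, consecutive types differ at all positions $\ell,\dots,L-1$. So $\rho$ rises to $N$ at position $\ell$ and is unchanged elsewhere. Again $\hat w(\mathbf i')\ge q_*\lambda\,\hat w(\mathbf i)$, and the path is negligible.

**Step 2: full paths for $L=2n+1$.** Call a full path *alternating* if its slots are $S,S^c,S,\dots$ for some $S\subseteq[J]$. Its types lie in $S$ at odd positions, including the last, and in $S^c$ at even positions.

Write $a_S=\sum_{t\in S}a_t$, and measure mass in units of $\Gamma h^{-L/2}Z$. By (4), the alternating paths that end in type $t$ have total mass
$$a_t\sum_{S\ni t}(a_Sa_{S^c})^n=a_tP,\qquad\text{where }P=\frac12\sum_{S\subseteq[J]}(a_Sa_{S^c})^n .$$
The equality holds because exactly one of $S$ and $S^c$ contains $t$. Thus alternating paths divide their mass among the types exactly according to $a$. Taking $S=\{t(*)\}$ and its complement shows that $P\ge(\Delta/J)^n$.

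Every other full path has a factor $\kappa$ in (4). At least $n$ of its cells lie outside type $t(*)$, because consecutive types differ. There are at most $2^{JL}$ choices of slots and $2^L$ choices of these $n$ positions. The total mass of such paths is therefore at most
$$\kappa\,2^{JL}\,2^L\Delta^n\le\varrho P.$$

Combining the two steps, $b$ is a mixture of three probability vectors:

- the vector $a$;
- only when $\Delta<\varrho$, the point mass at $t(*)$, which is then within $2\varrho$ of $a$;
- a remainder whose share is at most $\varrho+H/\lambda$.

For large $\lambda$ the last share is at most $2\varrho$. Hence $\|b-a\|_1\le6\varrho$.

**Step 3: uniform weights at any depth.** If all networks have the same type, then $b=a$. Networks of the same type have functions within $4\delta<\epsilon$ of each other. In the remaining cases of (c), therefore, $a$ is uniform on $M\ge2$ distinct types and $\Delta\ge1/2$. By Step 1, full paths carry all but a share $H/\lambda$ of $T$. After summing over the cells of each type, (4) is invariant under permutations of these $M$ types. So they receive equal mass from full paths, and $\|b-a\|_1\le H/\lambda$.

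All lower bounds imposed on $\lambda$ are independent of the average. One value of $\lambda$ thus works for all averages. ∎

## B Proof of Theorem 3.3

Put $\rho=h^{-1/3}$. Implied constants depend only on $p$, and all estimates are uniform in $\|x\|\le1$. First rescale every unit so that $a_u=\pm1$. Then $\sum_u\|w_u\|^2\le R^2/h$ and $\sum_u\|w_u\|\le R$.

**Two small copies of the network.** We use Maurey's sampling argument (see Barron, 1993). Let $h_\pm$ count the units of each sign. Put $k_+=\lceil p\rho h\rceil$ and $k_-=\lceil(1-p)\rho h\rceil$, so that $k_\pm/h_\pm=\rho+O(\rho^2)$.

Sample $k_+$ positive units without replacement. The expectation of a convex function of a vector-valued sample sum can only increase if we sample with replacement instead (Hoeffding, 1963, Theorem 4; Gross and Nesme, 2010). Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor $2$. With independent signs $\varepsilon_j$, and sampling with replacement in the middle expression,
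$$\mathbb E\sup_x\Big|\sum_{j\le k_+}\sigma(\langle w_{u_j},x\rangle)-\frac{k_+}{h_+}\sum_{a_u=1}\sigma(\langle w_u,x\rangle)\Big|\le4\,\mathbb E\Big\|\sum_j\varepsilon_jw_{u_j}\Big\|\le4R\sqrt{\frac{k_+}{hh_+}}=O(R\rho^2).$$
The same holds for the negative units.

Choose two disjoint random sets $I,I'$, each with $k_+$ positive and $k_-$ negative units. By Markov's inequality, some choice satisfies
$$\sum_{u\in I}a_u\sigma(\langle w_u,x\rangle)=\rho f_\theta(x)+O(R\rho^2),\qquad\sum_{u\in I}\|w_u\|=O(R\rho), \tag{5}$$
and the same for $I'$.

**The normal form.** Move $I$ and $I'$ to fixed positions with a fixed sign pattern. Partition the resulting bounded set of networks into finitely many cells. Within a cell, all signs agree and $\sum_u\|w_u-w_u'\|\le R\rho$. In cell $i$, rescale $I$ by $\lambda^i$ and $I'$ by $\lambda^{-i}$, where $\lambda=\rho^{-2}$.

**Interpolation.** For two networks in one cell, the claim holds with $T=1$ and $\beta=\alpha$. Otherwise assume that $\theta'$ has the larger cell number, and undo the rescaling of $\theta$ on both networks. Then $\theta'$ has a factor $c\ge\lambda$ on $I$ and $1/c$ on $I'$. A unit $u\in I$ contributes
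$$a_u\Big(1-\alpha+\frac\alpha c\Big)\sigma\big(\langle(1-\alpha)w_u+\alpha cw'_u,x\rangle\big).$$
This is within $\|w_u\|+\|w_u'\|$ of $\alpha(1-\alpha)c\,a_u\sigma(\langle w'_u,x\rangle)$. The symmetric statement holds on $I'$. Put $\tau=\alpha(1-\alpha)c\rho$. By (5), the two sets contribute
$$\tau(f_\theta+f_{\theta'})+O(R\rho(1+\tau)).$$

Let $f$ be the function of the nearer endpoint. The contribution of the other units differs from its value at that endpoint by at most
$$4R\min(\alpha,1-\alpha)\le8R\tau/(c\rho)\le8R\rho\tau .$$
By (5), that value is $f+O(R\rho)$. The output is therefore
$$f+\tau(f_\theta+f_{\theta'})+O(R\rho(1+\tau)).$$
Dividing by $T=1+2\tau$ proves the bound. At $\alpha=1/2$ we have $\tau\ge1/(4\rho)$, so both weights are $1/2+O(\rho)$. ∎

## C Proof of Proposition 3.4

In the first network, every unit has incoming weights $\sqrt{2/h}\,e_1$ and outgoing weights $e_1/\sqrt h$. In the second, these are $-\sqrt{2/h}\,e_1$ and $e_2/\sqrt h$. Their outputs at $(x^+,x^-)$ are $(e_1,0)$ and $(0,e_2)$. These two functions are linearly independent, and the functional $\Lambda(f)=f(x^-)_1-f(x^+)_2$ vanishes on both.

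Let $(z_u,a_u)$ and $(z_u',a_u')$ be the preactivations and outgoing weights of $\theta$ and $\theta'$ after any permutations. Only the relative scale $c_u$ of each unit matters. Give $\theta'$ the weight $\alpha$ and put $\tau=\alpha/(1-\alpha)$. The output of the average, divided by $\alpha(1-\alpha)$, is
$$F_\tau=\sum_ua_u\,\sigma(z_u/\tau+c_uz_u')+\sum_ua_u'\,\sigma(z_u/c_u+\tau z'_u).$$
Hence $F_2-F_{1/2}=\sum_u(a_uX_u+a'_uY_u)$, where
$$X_u=\sigma(z_u/2+c_uz_u')-\sigma(2z_u+c_uz_u'),\qquad Y_u=\sigma(z_u/c_u+2z_u')-\sigma(z_u/c_u+z_u'/2).$$
We have $|X_u|\le\frac32|z_u|$ and $|Y_u|\le\frac32|z_u'|$. By Cauchy–Schwarz, $\|F_2-F_{1/2}\|_\mu=O(1)$.

Suppose that both averages are $\epsilon_0$-ensembles with their own weights, at temperatures $T$ and $T'$. Linear independence gives $\|F_2-F_{1/2}\|_\mu\ge(c-O(\epsilon_0))(T+T')$ for an absolute $c>0$. So $T+T'=O(1)$ for small $\epsilon_0$, and therefore
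$$\Lambda(F_2-F_{1/2})=O(\epsilon_0). \tag{6}$$

For all but an $O(\epsilon_0^2)$ fraction of the units, $\sqrt h\,z_u(x^\pm)$ is within $0.1$ of $\pm1$ and $\sqrt h\,z_u'(x^\pm)$ is within $0.1$ of $\mp1$. For these units, $X_u(x^-)\ge0$ and $-Y_u(x^+)\ge0$. The first quantity is at least $0.35/\sqrt h$ if $c_u\ge1$, and the second is at least $0.35/\sqrt h$ if $c_u\le1$.

By Cauchy–Schwarz, replacing $a_u,a_u'$ by $e_1/\sqrt h,e_2/\sqrt h$ and discarding the exceptional units changes $\Lambda(F_2-F_{1/2})$ by $O(\epsilon_0)$. Thus $\Lambda(F_2-F_{1/2})\ge0.35-O(\epsilon_0)$. For small $\epsilon_0$ this contradicts (6). ∎
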